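# Weighted Likelihood Policy Search with Singular Models: The Random Penalty of the Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection in weighted likelihood policy search (WLPS) rests on an expansion of the marginal weighted likelihood that requires a nondegenerate optimum. Singular learning theory allows degenerate optima, but it requires the variance of the log-likelihood ratio to be bounded by a multiple of its mean. In this paper, we remove both requirements for analytic policy models. We show that the log marginal weighted likelihood equals the maximal weighted log-likelihood, minus $\lambda\ln n-\kappa\ln\ln n$, plus a remainder that converges in law. The pair $(\lambda,\kappa)$ is random in general, and it takes only finitely many values. We also expand the maximal weighted log-likelihood through constant order. An example shows that every criterion with a deterministic penalty can disagree with the posterior choice of model half of the time.

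## 1 Introduction

Direct policy search optimizes a policy within a parametric model, so its success depends on the choice of that model. Ueno, Hayashi, Washio and Kawahara [1] approached this choice through the log-likelihood $L_n$ of $n$ actions weighted by their discounted future rewards. Their model selection theorem [1, Theorem 2] concerns the marginal weighted likelihood $Z_n$ of a model with $m$ parameters. It states that

$$\ln Z_n=L_n(\hat\theta_n)-\frac m2\ln n+O_p(1),\tag{1}$$

in analogy with the Bayesian information criterion [2]. The theorem assumes a $\sqrt n$-consistent estimator $\hat\theta_n$ and an invertible limiting Hessian. These assumptions exclude redundant parametrizations, such as overparametrized neural policies.

In this paper, we determine what replaces Eq. (1) when nothing is assumed about the optimum. The optimal parameters may form a singular set, touch the boundary, or represent a continuum of different policies. Our contributions are the following.

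1. We reduce the infinite-dimensional fluctuation of $L_n$ to a finite-dimensional one. The reduction preserves $\max L_n-L_n(\theta)$, apart from a bounded term, up to a factor close to one. It does so simultaneously for all $\theta$ and all large $n$ (Lemma 3).
2. We obtain every divergent term of $\ln Z_n$ and a limit law for the constant term (Theorem 2). The coefficients of $\ln n$ and $\ln\ln n$ are functions of the Gaussian fluctuation of $L_n$, and these functions have finite range.

Section 2 describes the setting. Section 3 develops the reduction, and Section 4 applies it to model selection. Section 5 discusses the scope of the result. The lemmas are proved in the supporting material after the references.

**Related Works** For independent data, Watanabe [3, 4] replaced $m/2$ by a deterministic real log canonical threshold and added a $\ln\ln n$ term. His expansion underlies the singular information criterion of [5]. It assumes *relatively finite variance*: the second moment of the log-likelihood ratio against an optimal parameter is at most a constant times its mean. The extension to reinforcement learning in [6] needs an analogous condition, and the finite-sample bounds of [7] assume a Bernstein condition. Reward weights can violate such conditions even when the model contains the policy that generated the data (Section 4).

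The closest works without this condition are [4] and [8]. Watanabe [4] analyzed a one-parameter example with a term of order $n^{1/3}$ and left the general case open. Nagayasu and Watanabe [8] treated finitely many optimal distributions, each of which has relatively finite variance locally. They found a term of order $\sqrt n$ and a random coefficient of $\ln n$, and they proposed the complete removal of the condition as future work. Theorem 2 removes it for the marginal likelihood.

Our tools are the preparation and integration theorems for subanalytic functions [9, 10, 11], the flatness of the null directions of a Hessian of constant rank [12], and Gordin's martingale decomposition [13]. Generic regularity under finite-dimensional perturbations is known in optimization [14]. Here the perturbation is infinite-dimensional, and the estimates must survive the degeneration as $n\to\infty$.

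## 2 Preliminary: WLPS

Run a fixed policy in a Markov decision process (MDP). This policy need not belong to the candidate model $\{\pi_\theta:\theta\in\Theta\}$. The state-action pairs $z_i=(x_i,u_i)$ form a Markov chain with kernel $P$. For a reward $r$, a discount factor $\beta\in[0,1)$ and a prior density $\varphi$, put

$$Q_i=\sum_{j=i}^n\beta^{j-i}r(z_j),\qquad L_n(\theta)=\sum_{i=1}^nQ_i\ln\pi_\theta(u_i|x_i),\qquad Z_n=\int_\Theta e^{L_n(\theta)}\varphi(\theta)\,d\theta .$$

These are the quantities of [1], without the transition factor common to all models. Let $\hat\theta_n$ maximize $L_n$ on $\Theta$.

Throughout, "subanalytic" means globally subanalytic, and $\mathbb N$ includes $0$. The letter $C$ denotes constants, and $\asymp$ denotes equality up to positive constant factors.

**Assumption 1.** *The set $\Theta\subset\mathbb R^m$ is nonempty, compact, subanalytic, and equal to the closure of its interior. The prior $\varphi$ is continuous and positive on $\Theta$.*

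**Assumption 2.** *There is a bounded open set $\Omega\subset\mathbb C^m$ containing $\Theta$ such that $\theta\mapsto\ln\pi_\theta(u|x)$ extends to a holomorphic function $\ell(z)$ on $\Omega$. The extension is real on $\Omega\cap\mathbb R^m$ and measurable in $z=(x,u)$.*

**Assumption 3.** *There are an invariant law $\mu$, a number $\rho\in(0,1)$, and a function $W\ge1$ with $\mu W<\infty$ and $\mathbb EW(z_1)<\infty$, such that for all $z$ and $k$,*

$$\int W\,d\big|P^k(z,\cdot)-\mu\big|\le C\rho^kW(z),\qquad |r(z)|+\sup_\Omega|\ell(z)|\le CW(z)^{1/4}.$$

Balls and boxes satisfy Assumption 1. Assumptions 2 and 3 cover softmax policies built from tanh networks on finite ergodic MDPs. They also cover Gaussian policies with polynomial means in a linear quadratic Gaussian problem run under a stabilizing linear Gaussian policy.

Let $\mathcal B$ be the separable real Hilbert space of square-integrable holomorphic functions on $\Omega$ that are real on $\Omega\cap\mathbb R^m$. Its norm $\|\cdot\|$ bounds values and derivatives on compact subsets of $\Omega$. Define

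$$\bar Q=\sum_{k\ge0}\beta^kP^kr,\qquad K=\int\bar Q(z)\ell(z)\,\mu(dz)\in\mathcal B,\qquad K^*=\max_\Theta K .$$

The Hessian of $K$ is the matrix that [1] assumes to be invertible.

**Lemma 1.** *Under Assumptions 1-3, there is a closed subspace $H\subset\mathcal B$ with the following property. In the orthogonal decomposition*

$$L_n=nK+\sqrt n\,\xi_n+R_n,\qquad \xi_n\in H,\quad R_n\in H^\perp,\tag{2}$$

*the pair $(\xi_n,R_n)$ converges in law to a pair $(\xi,R)$. Here $\xi$ is centered Gaussian, and its covariance operator is injective on $H$.*

See Section S1 for the proof.

## 3 Proposed framework: finite-dimensional reduction

The fluctuation $\xi_n$ enters Eq. (2) with the factor $\sqrt n$, so we cannot simply replace it by its limit. In this section, we show that the normalized integral is nevertheless stable under perturbations of almost every value of $\xi$. Assumptions 1-3 are in force throughout.

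### 3.1 Overview of the reduction

**Definition 1.** *For real $n\ge1$ and $h\in H$, define*

$$F_{n,h}=nK+\sqrt n\,h,\qquad M_n(h)=\max_\Theta F_{n,h},\qquad \Delta_{n,h}=M_n(h)-F_{n,h}.$$

Let $e_1,e_2,\dots$ be an orthonormal basis of $H$ consisting of eigenvectors of the covariance of $\xi$. The first lemma provides interpolation with a bound that does not deteriorate when the points merge or approach singularities.

**Lemma 2.** *There are a finite-dimensional space $V=\mathrm{span}(e_1,\dots,e_N)$ and a constant $C_0$ with the following property. For every $\delta\in H$ and any $m+1$ points of $\Theta$, some $w\in V$ with $\|w\|\le C_0\|\delta\|$ has the same values and gradients as $\delta$ at these points.*

See Section S2 for the proof. We fix $V$, call its translates in $H$ *slices*, and equip each slice with Lebesgue measure. The next lemma is the main step.

**Lemma 3.** *For almost every $h_0$ in any slice, there are an integer $q\ge1$ and analytic maps $v(t,\delta)\in V$ and $\vartheta(t,\delta)\in\mathbb R^m$, defined near $(0,0)\in\mathbb R\times H$, with the following properties. For $t>0$ and $n=t^{-2q}$, the point $\vartheta(t,\delta)$ maximizes $F_{n,h_0+\delta}$ on $\Theta$. Moreover, $v=v(t,\delta)$ satisfies $\|v\|\le C\|\delta\|$ and*

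$$(1-C\|\delta\|)\,\Delta_{n,h_0+v}\le\Delta_{n,h_0+\delta}\le(1+C\|\delta\|)\,\Delta_{n,h_0+v}\quad\text{on }\Theta,\tag{3}$$

*where $C$ does not depend on $t$ or $\delta$.*

See Section S4 for the proof.

### 3.2 Convergence of the integrals

Within one slice, the family $\Delta_{n,h}$ is subanalytic, which gives the following asymptotics.

**Lemma 4.** *For almost every $h_0$ in any slice, there are $\lambda\in\mathbb Q_{\ge0}$ and $\kappa\in\mathbb N$ such that the following statements hold with $\omega_n=n^{-\lambda}(\ln n)^\kappa$ and $\Delta=\Delta_{n,h_0+v}$, $v\in V$.*

*(i) We have $\int_\Theta e^{-\tau\Delta}d\theta\asymp\omega_n$, uniformly for $\tau\in[1/2,2]$, small $v$ and large $n$.*

*(ii) For each $f\in C(\Theta)$, both $\ln\big(\omega_n^{-1}\int_\Theta e^{f-\tau\Delta}d\theta\big)$ and $\max_\Theta(f-\tau\Delta)$ have finite limits as $(n,v,\tau)\to(\infty,0,1)$.*

See Section S5 for the proof. We now pass from slices to the whole space.

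**Theorem 1.** *There are an open set $U\subset H$ and a Borel set $U_0\subset U$ with $\Pr(\xi\in U_0)=1$ such that the following statements hold.*

*(a) There are analytic functions $a_\alpha:U\to\mathbb R$, indexed by $\alpha\in\mathbb Q\cap[0,1/2]$, of which locally only finitely many are nonzero. Locally uniformly on $U$,*

$$M_n(h)=nK^*+\sum_\alpha a_\alpha(h)n^\alpha+o(1).$$

*(b) There is a locally constant map $(\lambda,\kappa):U\to\mathbb Q_{\ge0}\times\mathbb N$ with finite range such that, locally uniformly on $U$ and for large $n$,*

$$\int_\Theta e^{-\Delta_{n,h}}d\theta\asymp\omega_n(h):=n^{-\lambda(h)}(\ln n)^{\kappa(h)}.$$

*(c) For $h_0\in U_0$ and $f_0\in C(\Theta)$, the following limits as $(n,h,f)\to(\infty,h_0,f_0)$ exist and are finite:*

$$I(h_0,f_0)=\lim\,\ln\Big(\omega_n(h)^{-1}\int_\Theta e^{f-\Delta_{n,h}}d\theta\Big),\qquad J(h_0,f_0)=\lim\,\max_\Theta\,(f-\Delta_{n,h}).$$

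*Proof.* Call $h_0$ *good* if it avoids the null sets removed from its slice in the proofs of Lemmas 3 and 4. We use one further lemma, proved in Section S6.

**Lemma 5.** *Only finitely many pairs $(\lambda,\kappa)$ occur at good points, over all slices together.*

Let $h_0$ be good and $h=h_0+\delta$. By Lemma 3,

$$M_n(h)=t^{-2q}\big[K(\vartheta(t,\delta))+t^qh(\vartheta(t,\delta))\big].$$

The bracket is analytic in $(t,\delta)$. It differs from $K^*$ by $O(t^q)$, since $|M_n(h)-nK^*|\le\sqrt n\max_\Theta|h|$. Its Taylor expansion in $t$ gives (a) on a ball around $h_0$. Eq. (3) and Lemma 4(i) give the estimate in (b) on a possibly smaller ball.

Let $U$ be the union of these open balls. The coefficients agree on overlaps by uniqueness of asymptotic expansions. The range of $(\lambda,\kappa)$ is finite by Lemma 5.

Both expressions in (c) are $1$-Lipschitz in $f$ for the supremum norm. Hence (c) holds at $h_0$ as soon as the limits exist for each fixed $f$ in a countable dense set. Let $U_0$ be the set of such $h_0\in U$. By the Cauchy criterion, $U_0$ is a countable intersection of open sets. Both expressions are monotone in $\Delta_{n,h}$, so Eq. (3) and Lemma 4(ii), with $\tau=1\pm C\|\delta\|$, show that every good point lies in $U_0$.

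Thus $U_0$ has full measure in every slice. The projections of $\xi$ onto $V$ and $V^\perp$ are independent, and the first has a density. Fubini's theorem gives $\Pr(\xi\in U_0)=1$. $\square$

## 4 Model selection with singular policy models

With equal prior weights on the candidate models, the posterior probability of a model is proportional to its $Z_n$. The following theorem is our replacement for Eq. (1). We set $\lambda$, $\kappa$ and $a_\alpha$ to zero outside $U$.

**Theorem 2.** *Under Assumptions 1-3, we have*

$$\ln Z_n=L_n(\hat\theta_n)-\lambda(\xi_n)\ln n+\kappa(\xi_n)\ln\ln n+E_n,\tag{4}$$

$$L_n(\hat\theta_n)=nK^*+\sum_{\alpha}a_\alpha(\xi_n)\,n^\alpha+E_n',\tag{5}$$

*where $(\lambda,\kappa)$ takes finitely many values in $\mathbb Q_{\ge0}\times\mathbb N$. Jointly with $\xi_n\to\xi$,*

$$\big(\lambda(\xi_n),\kappa(\xi_n),E_n,E_n'\big)\ \xrightarrow{\ d\ }\ \big(\lambda(\xi),\ \kappa(\xi),\ I(\xi,R+\ln\varphi)-J(\xi,R),\ J(\xi,R)\big).$$

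*If all maximizers of $K$ are interior points of $\Theta$, then $\lambda\le m/2$. If, in addition, the maximizer is unique and has an invertible Hessian, then $(\lambda,\kappa)=(m/2,0)$ on $U$.*

*Proof.* Eq. (2) reads $L_n=M_n(\xi_n)-\Delta_{n,\xi_n}+R_n$. Therefore

$$\ln Z_n=M_n(\xi_n)+\ln\int_\Theta e^{R_n+\ln\varphi-\Delta_{n,\xi_n}}d\theta,\qquad L_n(\hat\theta_n)=M_n(\xi_n)+\max_\Theta(R_n-\Delta_{n,\xi_n}).$$

By Lemma 1 and the Skorokhod representation, we may assume that $(\xi_n,R_n)\to(\xi,R)$ almost surely. Almost surely $\xi\in U_0$, so $\xi_n$ eventually lies in a neighborhood of $\xi$ on which $(\lambda,\kappa)$ is constant. Theorem 1(a) and (c) now give the stated limits.

Suppose that all maximizers of $K$ are interior, and fix $h\in U$. For large $n$, a maximizer $\vartheta$ of $F_{n,h}$ stays away from the boundary. Then $\Delta_{n,h}(\theta)\le Cn|\theta-\vartheta|^2$ on a ball of fixed radius around $\vartheta$, and Theorem 1(b) gives $\lambda\le m/2$. If the maximizer of $K$ is unique and nondegenerate, then $\Delta_{n,h}(\theta)\asymp n|\theta-\vartheta|^2$ on $\Theta$, because $F_{n,h}/n\to K$ in $C^2$. The integral is then of order $n^{-m/2}$. $\square$

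The last case recovers Eq. (1) and adds a limit law for its remainder. In general, Eq. (4) shows that the maximal weighted log-likelihood absorbs all fractional powers of $n$, while the logarithmic penalty depends on the data.

**Analytical Example** We show that no deterministic penalty can replace the random one. The curve used below is a variant of the example in [4].

Consider an MDP with one state and actions $u=(u^{(1)},u^{(2)},u^{(3)})$, run under the policy $N(0,I_3)$. Let $b=1/(1-\beta)$, and let $k$ be the standard normal density at $b$. Set

$$r(u)=c+\mathbf 1\{u^{(2)}>b\},\qquad c=(1-\beta)k-\Pr(u^{(2)}>b).$$

Mills' inequality gives $c>0$, and $\mathbb E[r\,u^{(2)}]=\mathbb E[r]/(1-\beta)=k$. Put $S_0=\sum_iQ_i$ and $S_j=\sum_iQ_iu_i^{(j)}$. Then $S_0/n\to k$ in probability and $S_2-S_0=O_p(\sqrt n)$. Given the second coordinates of all actions, $S_1$ and $S_3$ are independent $N(0,\sum_iQ_i^2)$ variables. In particular, $S_1/\sqrt n$ converges in law to a nondegenerate centered normal variable $X$.

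Model I has the policies $N((a,a^2/2,0),I_3)$ with $a=|\theta|^2$, and a uniform prior on the unit ball of $\mathbb R^m$. We have

$$L_n(\theta)-L_n(0)=G_n(a):=S_1a+\tfrac12(S_2-S_0)a^2-\tfrac18S_0a^4 .$$

Thus $K=K^*-k|\theta|^8/8$. Its only maximizer is the interior point $\theta=0$, which represents the policy that generated the data. The variance per sample is of order $|\theta|^4$, so relatively finite variance fails. Up to a constant, $Z_ne^{-L_n(0)}$ equals $\int_0^1e^{G_n(a)}a^{m/2-1}da$. Passing to almost surely convergent subsequences as above, we distinguish two cases.

- If $X>0$, substitute $a=n^{-1/6}y$. The polynomial $n^{-1/3}G_n$ converges coefficientwise to $Xy-ky^4/8$, which has a unique nondegenerate maximum at a positive $y$. By Laplace's method, the integral has order $e^{\max G_n}n^{-m/12-1/6}$.
- If $X<0$, then $G_n(a)/a\le S_1+O(n^{1/4})$ for $a>0$, so eventually $G_n(a)\le S_1a/2$. Also $G_n(y/\sqrt n)\to Xy$. The maximum is $0$, and the integral has order $n^{-m/4}$.

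Hence $\kappa=0$, and $\lambda$ equals $(m+2)/12$ or $m/4$, each with probability $1/2$. For $m=6$ these values are $2/3$ and $3/2$.

Model II has the policies $N((a,a^2/2,a'),I_3)$, with a uniform prior on $(a,a')\in[0,1]\times[-1,1]$. Its integral is the one above for $m=2$, multiplied by a Gaussian integral in $a'$. Its coefficient is therefore $5/6$ if $X>0$ and $1$ if $X<0$.

Compare Model I for $m=6$ with Model II. Their maximal weighted log-likelihoods differ by $\max_{|a'|\le1}(S_3a'-S_0a'^2/2)=O_p(1)$. Consequently,

$$\ln\frac{Z_n^{\rm I}}{Z_n^{\rm II}}=\Big(\tfrac16\mathbf 1\{S_1>0\}-\tfrac12\mathbf 1\{S_1<0\}\Big)\ln n+O_p(1).$$

The posterior concentrates on one model, determined by the sign of $S_1$. Now take any criterion that subtracts a deterministic penalty from $L_n(\hat\theta_n)$. The penalty may depend on $n$, on the model, and even on the true MDP. The choice made by this criterion is a function of $(S_0,S_3)$, which is independent of the sign of $S_1$. It agrees with the posterior choice with probability tending to exactly $1/2$.

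## 5 Discussion

We have expanded the marginal weighted likelihood of an analytic policy model through constant order, without identifiability, an invertible Hessian, a rate for the estimator, or relatively finite variance. We close with two comments on scope.

### 5.1 Ordinary marginal likelihoods

The MDP enters the argument only through Lemma 1. Suppose instead that $L_n$ is a sum of independent, identically distributed elements of $\mathcal B$ with finite second moment. Then Eq. (2) holds with $R_n=0$, by the central limit theorem in Hilbert space. Theorem 2 therefore also applies to the ordinary marginal likelihood of a misspecified singular analytic model, the setting left open in [4, 8].

### 5.2 Limitations

Compactness and analyticity are stronger than the three derivatives assumed in [1], so Theorem 2 contains Eq. (1) only within our class of models. The discount factor is fixed. Finally, the maps $\lambda$ and $\kappa$ depend on the unknown $K$ and $H$, and our proof does not provide an efficient way to evaluate them from data.

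# References

[1] T. Ueno, K. Hayashi, T. Washio, and Y. Kawahara, "Weighted likelihood policy search with model selection," in *Advances in Neural Information Processing Systems 25*, 2012.

[2] G. Schwarz, "Estimating the dimension of a model," *Annals of Statistics*, vol. 6, 1978.

[3] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[4] S. Watanabe, "Asymptotic learning curve and renormalizable condition in statistical learning theory," *Journal of Physics: Conference Series*, vol. 233, 012014, 2010.

[5] M. Drton and M. Plummer, "A Bayesian information criterion for singular models," *Journal of the Royal Statistical Society B*, vol. 79, 2017.

[6] C. Elliott, E. Urdshals, D. Quarel, M. Farrugia-Roberts, and D. Murfet, "Stagewise reinforcement learning and the geometry of the regret landscape," arXiv:2601.07524, 2026.

[7] C. Wang and Y. Yang, "PAC-Bayes bounds for Gibbs posteriors via singular learning theory," arXiv:2604.17219, 2026.

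[8] S. Nagayasu and S. Watanabe, "Asymptotic behavior of free energy when optimal probability distribution is not unique," arXiv:2012.08338, 2020.

[9] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Annales de l'Institut Fourier*, vol. 47, 1997.

[10] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois Journal of Mathematics*, vol. 44, 2000.

[11] R. Cluckers and D. J. Miller, "Stability under integration of sums of products of real globally subanalytic functions and their logarithms," *Duke Mathematical Journal*, vol. 156, 2011. arXiv:0911.4373.

[12] P. Hartman and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign," *American Journal of Mathematics*, vol. 81, 1959.

[13] M. I. Gordin, "The central limit theorem for stationary processes," *Doklady Akademii Nauk SSSR*, vol. 188, 1969.

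[14] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semi-algebraic optimization," arXiv:1504.07694, 2015.

[15] P. Billingsley, "The Lindeberg-Lévy theorem for martingales," *Proceedings of the American Mathematical Society*, vol. 12, 1961.

[16] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Mathematical Journal*, vol. 84, 1996.

# Supporting material

## S1 Proof of Lemma 1

Assumption 3 gives $\sup_i\mathbb EW(z_i)<\infty$. With Hölder's inequality, it also gives

$$\int W^a\,d|P^k(z,\cdot)-\mu|\le C\rho^{ak}W(z)^a\qquad(0<a\le1).$$

Hence $|\bar Q|\le CW^{1/4}$. The series $g=\sum_{k\ge0}\big(P^k(\bar Q\ell)-K\big)$ converges in $\mathcal B$, with $\|g\|\le CW^{1/2}$ and $g-Pg=\bar Q\ell-K$.

Put $d_j=\bar Q(z_j)-P\bar Q(z_{j-1})$ and $T_j=\sum_{i=1}^j\beta^{j-i}\ell(z_i)$. From $r=\bar Q-\beta P\bar Q$ we obtain

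$$Q_i=\bar Q(z_i)+\sum_{j=i+1}^n\beta^{j-i}d_j-\beta^{n+1-i}P\bar Q(z_n).$$

Multiplying by $\ell(z_i)$ and summing gives

$$L_n-nK=g(z_1)+\sum_{j=2}^n\zeta_j+Y_n,$$

where

$$\zeta_j=g(z_j)-Pg(z_{j-1})+\beta T_{j-1}d_j,\qquad Y_n=-Pg(z_n)-\beta T_nP\bar Q(z_n).$$

Define $\bar\zeta_j$ and $\bar Y_n$ in the same way on the two-sided stationary chain, summing $T_j$ over all $i\le j$. The $\bar\zeta_j$ are stationary ergodic martingale differences with finite second moment. Let $H$ be the closure of the range of their covariance operator, so that $\bar\zeta_j\in H$ almost surely.

Every finite-dimensional projection of $n^{-1/2}\sum_{j\le n}\bar\zeta_j$, summed from $j=1$, is asymptotically normal [15]. The complementary projection has the same second moment as that of $\bar\zeta_0$, which tends to zero along an exhausting sequence of projections. Thus the normalized sum converges in law to a Gaussian $\xi$ with the covariance of $\bar\zeta_0$.

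We return to the original chain using two consequences of Assumption 3.

- Keeping only the last $b$ terms of $T_j$ changes $\zeta_{j+1}$ and $Y_j$ by $O(\beta^b)$ in $L^1$, uniformly in $j$. The same holds for the stationary versions.
- The joint law of $(z_1,\dots,z_i)$ and $(z_{i+b},z_{i+b+1},\dots)$ is within $O(\rho^b)$ in total variation of the product of the first marginal and the stationary law.

Let $\Pi$ and $\Pi^\perp$ be the projections onto $H$ and $H^\perp$. Taking $b=\lfloor j/2\rfloor$ and using $\Pi^\perp\bar\zeta_j=0$, we get

$$\Pr(\|\Pi^\perp\zeta_j\|>j^{-2})\le C(j^2\beta^b+\rho^b).$$

By the Borel-Cantelli lemma, $\sum_j\Pi^\perp\zeta_j$ converges almost surely.

Now take $b=\lfloor n^{1/4}\rfloor$, and mark truncated variables with a prime. Up to $o_p(1)$,

$$\xi_n=n^{-1/2}\,\Pi\sum_{j=3b}^{n-2b}\zeta_j',\qquad R_n=\Pi^\perp\Big(g(z_1)+\sum_{j=2}^b\zeta_j\Big)+\Pi^\perp Y_n' .$$

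The three terms depend on the time blocks $[2b,n-2b]$, $[1,b]$ and $[n-b,n]$, respectively. They are therefore asymptotically independent, and the first and third may be computed under the stationary law. The first converges in law to $\xi$, the second converges almost surely, and the third converges in law to $\Pi^\perp\bar Y_0$. $\square$

## S2 Proof of Lemma 2

For points $\theta_0,\dots,\theta_m$, let $T:H\to\mathbb R^{(m+1)^2}$ list the values and gradients at these points. For $y=(\theta_0,\dots,\theta_m,c)$, put $f_\delta(y)=c\cdot T\delta$. This function is analytic in $y$, and its Taylor coefficients are continuous linear functionals of $\delta$.

Fix $y_0$ in the compact set $\mathcal Y=\Theta^{m+1}\times\{|c|=1\}$. The ring of real analytic germs at $y_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. The ideal $\mathcal I$ generated by all $f_{e_j}$ is therefore generated by $f_{e_1},\dots,f_{e_N}$ for some $N$.

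For every $k$, the set $\{\delta:f_\delta\in\mathcal I+\mathfrak m^k\}$ is a closed subspace containing all $e_j$, so it equals $H$. Krull's intersection theorem gives $f_\delta\in\mathcal I$ for all $\delta$. Hence $H$ is the union of the closed, convex, symmetric sets

$$\Big\{\delta:\ |f_\delta(y)|\le k\max_{j\le N}|f_{e_j}(y)|\ \text{ for all }y\in\mathcal Y\text{ with }|y-y_0|<1/k\Big\},\qquad k\ge1.$$

By Baire's theorem, one of these sets contains a ball around $0$.

Cover $\mathcal Y$ by finitely many of the resulting neighborhoods, and take the largest $N$. We obtain $\|T^*c\|\le C_0\|(T|_V)^*c\|$ for all points and all $c$. The two sides are the support functions of $T(\{\delta\in H:\|\delta\|\le1\})$ and of the compact convex set $T(\{w\in V:\|w\|\le C_0\})$. The first set is thus contained in the second. $\square$

## S3 Facts about subanalytic functions

We use the standard properties in [16]: closure under first-order definitions, definable choice, and analytic cell decomposition. Elements of $\mathcal B$ restrict to subanalytic functions on $\Theta$.

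A function is *constructible* if it is a finite sum of finite products of subanalytic functions and logarithms of positive subanalytic functions. Such functions are analytic outside a closed null set. Volumes of the fibers of a bounded subanalytic family are constructible ([10]; [11, Theorem 1.3]).

We need the following case of the preparation theorem ([9]; [11, Theorem 2.4 and Remark 2.5]). Given finitely many subanalytic functions $f$ on $\mathbb R^k\times[1,\infty)$, there are an integer $q\ge1$ and a finite subanalytic partition of $\mathbb R^k$ with this property. On each piece, and for $n$ above an analytic subanalytic threshold,

$$f(x,n)=b(x)\,t^{j}\,\Upsilon\big(b_1(x)t^{j_1},\dots,b_p(x)t^{j_p}\big),\qquad t=n^{-1/(2q)}.\tag{6}$$

Here $j\in\mathbb Z$, $j_i\in\mathbb N$, and $b,b_i$ are analytic and subanalytic. The argument of $\Upsilon$ is bounded, and $\Upsilon$ is analytic and nonvanishing on a neighborhood of the closure of its range. We use two consequences.

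**(P1)** For almost every $x_0$, the function $t^{-j}f(x,t^{-2q})$ extends analytically to a neighborhood of $(x_0,0)$ for some integer $j$. If $f$ is bounded, we may take $j=0$.

This follows from Eq. (6) at interior points of the pieces.

**(P2)** Let $\Psi(x,n)$ be constructible and $\gamma>0$. There are finitely many distinct pairs $(\lambda_i,\kappa_i)\in\mathbb Q\times\mathbb N$, constructible functions $c_i$, and a subanalytic function $G\ge3$ with $|c_i|\le G$, such that

$$\Big|\Psi(x,n)-\sum_ic_i(x)n^{-\lambda_i}(\ln n)^{\kappa_i}\Big|\le G(x)n^{-\gamma-1}\qquad(n>G(x)).$$

To see this, prepare all subanalytic functions occurring in $\Psi$ and expand their logarithms. On each piece, $\Psi$ becomes a finite sum of terms $c(x)t^j(\ln n)^\kappa\tilde\Upsilon(b_1(x)t^{j_1},\dots)$. Here $c$ is constructible, and $\tilde\Upsilon$ is analytic near the compact closure of the range of its argument. Apply Taylor's formula at $t=0$ to a sufficiently high order. The coefficients are subanalytic, and the remainder constants are bounded by polynomials in the $|b_i(x)|$. Finally, every constructible function has a subanalytic majorant, since $|\ln b|\le b+1/b$.

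## S4 Proof of Lemma 3

**Step 1: an analytic maximizer on the slice.** Choose a maximizer of $F_{n,h}$ that is subanalytic in $n$ and in the point $h$ of the slice. By (P1), for almost every $h_0$, the chosen maximizer $\sigma(t,v)$ of $F_{n,h_0+v}$ extends analytically to a neighborhood of $(0,0)\in\mathbb R\times V$. Here $n=t^{-2q}$.

For fixed $t>0$, the function $M(v)=M_n(h_0+v)$ is analytic and convex. It dominates the affine function $v'\mapsto F_{n,h_0+v'}(\sigma(t,v))$, with equality at $v$. Hence

$$DM(v)[w]=\sqrt n\,w(\sigma),\qquad S(t,v)[w,w']:=n^{-1/2}D^2M(v)[w,w']=\nabla w(\sigma)\cdot D_v\sigma[w'].$$

Define $A(t,v):H\to\mathbb R^m$ by $A\delta=\nabla\delta(\sigma(t,v))$, and let $A_V$ be its restriction to $V$. Both $A$ and $S$ are analytic through $t=0$. The form $S$ is symmetric, and $\ker A_V\subset\ker S$.

For each of $A_V$ and $S$, take the sum of squares of the minors whose size is the maximal rank, with the value $1$ for rank zero. This sum has the form $t^kd(t,v)$, where $d$ is analytic and $d(0,\cdot)\not\equiv0$. The zeros of $d(0,\cdot)$ form a null set, and countably many of our neighborhoods cover almost all of the slice. After removing a further null set of points $h_0$, we may thus assume that both functions $d$ are nonzero for $|t|<t_0$ and $\|v\|<2\varrho$. On this region, $A_V$ and $S$ have constant rank for $t>0$.

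**Step 2: perturbations with zero gradient.** Fix $0<t<t_0$ and $\|v\|<\varrho$. Consider the level set $\{v':\|v'\|<2\varrho,\ DM(v')=DM(v)\}$. It is convex, being the set of minimizers of a convex function. By the constant rank theorem, it is also a manifold with tangent space $\ker S(t,v)$ at $v$. It is therefore open in $v+\ker S(t,v)$. By analyticity, it contains every point of this affine space of norm less than $2\varrho$.

For $w\in\ker S(t,v)$ with $\|w\|\le\varrho$ and for $\theta\in\Theta$, it follows that

$$M(v)\pm\sqrt n\,w(\sigma)=M(v\pm w)\ge F_{n,h_0+v}(\theta)\pm\sqrt n\,w(\theta).$$

By homogeneity,

$$\sqrt n\,|w(\theta)-w(\sigma)|\le\varrho^{-1}\|w\|\,\Delta_{n,h_0+v}(\theta)\qquad(w\in\ker S(t,v)).\tag{7}$$

Now let $g\in H$ satisfy $Ag=0$. For each $\theta$, apply Lemma 2 to $g$ at the points $\sigma$ and $\theta$. The interpolant lies in $\ker A_V\subset\ker S$, so Eq. (7) yields

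$$\sqrt n\,|g(\theta)-g(\sigma)|\le C_0\varrho^{-1}\|g\|\,\Delta_{n,h_0+v}(\theta)\qquad(\theta\in\Theta).\tag{8}$$

**Step 3: matching the gradient.** For $t>0$, put $\Gamma(t,v)=A_V^+A$, where $A_V^+$ is the Moore-Penrose inverse. Thus $\Gamma\delta$ is the element of $V$ of least norm that has the gradient of $\delta$ at $\sigma$. Lemma 2 gives $A\Gamma=A$ and $\|\Gamma\|\le C_0$.

For a matrix $X$ of a given rank, $X^+$ is a polynomial in the entries of $X$ divided by the product of the nonzero eigenvalues of $X^\top X$. This follows from the Cayley-Hamilton theorem on the range of $X^\top X$. For $A_V$, that product is the sum of squared minors $t^kd(t,v)$ from Step 1. Hence $t^k\Gamma$ is analytic through $t=0$. Since $\Gamma$ is bounded for $t>0$, it extends analytically itself.

The analytic implicit function theorem now gives a solution $v(t,\delta)$ of

$$v=\Gamma(t,v)\delta$$

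near $(t,\delta)=(0,0)$, with $\|v\|\le C_0\|\delta\|$ for $t>0$. Set $\vartheta=\sigma(t,v(t,\delta))$ and $g=\delta-v$. Then $Ag=0$ and $\|g\|\le(1+C_0)\|\delta\|$. Moreover,

$$F_{n,h_0+\delta}(\vartheta)-F_{n,h_0+\delta}(\theta)=\Delta_{n,h_0+v}(\theta)-\sqrt n\,\big(g(\theta)-g(\vartheta)\big).$$

By Eq. (8), the right side lies between $(1\pm C\|\delta\|)\Delta_{n,h_0+v}(\theta)$. For small $\delta$ it is nonnegative on $\Theta$. Thus $\vartheta$ is a global maximizer, and Eq. (3) follows. $\square$

## S5 Proof of Lemma 4

Write the slice as $h_*+V$. With $\theta\le y$ understood coordinatewise, the function

$$\Psi(v,s,y,n)=\mathrm{Vol}\{\theta\in\Theta:\ \theta\le y,\ \Delta_{n,h_*+v}(\theta)\le s\}$$

is constructible. We omit $y$ when it equals a fixed upper bound of $\Theta$.

**Step 1: a polynomial lower bound.** For $\varepsilon>0$, take the infimum over $\theta\in\Theta$ of the inradius of $\Theta\cap B(\theta,\varepsilon)$. This function of $\varepsilon$ is subanalytic. It is positive by compactness, since $\Theta$ is the closure of its interior. By (P1), it is bounded below by a power of $\varepsilon$ near $0$. Since $\Delta_{n,h}$ has a zero and is $O(n)$-Lipschitz, we obtain $\Psi(v,1,n)\ge c_vn^{-\gamma}$. Here $c_v>0$, and $\gamma>0$ depends only on $\Theta$.

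**Step 2: the leading term.** Apply (P2) with this $\gamma$ and $x=(v,s,y)$. By (P1) in the variable $s$, almost all of $V$ is covered by countably many balls $B$ with the following property. For some $s_0\ge1$ and $p>0$, all $c_i(v,s)$ are analytic on $B\times(s_0,\infty)$, and $G(v,s)\le s^p$ there.

Fix such a ball. Among the terms whose coefficient is not identically zero on $B\times(s_0,\infty)$, let $c\,\omega_n$ be the one of largest order, with $\omega_n=n^{-\lambda}(\ln n)^\kappa$. Step 1 shows that such a term exists and that $\lambda\le\gamma$. Boundedness of $\Psi$ gives $\lambda\ge0$.

By monotonicity in $s$ and $y$, we have $\Psi(v,s,y,n)=O(\omega_n)$ for all $v\in B$ and all $s,y$. Hence all coefficients of larger order vanish whenever $v\in B$, and

$$|\omega_n^{-1}\Psi(x,n)-c(x)|\le CG(x)/\ln n\qquad(v\in B,\ n>G(x)).\tag{9}$$

For $s>s_0$ and $n>s^p$, this gives $\Psi(v,s,n)\le Cs^p\omega_n$. For $3\le n\le s^p$, we have $\Psi\le\mathrm{Vol}\,\Theta\le Cs^{p\gamma}\omega_n$. Thus, for some $p'$,

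$$\Psi(v,s,n)\le C(1+s)^{p'}\omega_n\qquad(v\in B,\ s\ge0,\ n\ge3).\tag{10}$$

Choose $s_1>s_0$ such that the nonnegative analytic function $c(\cdot,s_1)$ is not identically zero on $B$. For almost every $v_0\in B$ we have $c(v_0,s_1)>0$, and Eq. (9) gives

$$\Psi(v,s_1,n)\ge C^{-1}\omega_n\qquad(v\text{ near }v_0,\ n\text{ large}).\tag{11}$$

**Step 3: the integrals.** We have

$$\int_{\{\theta\in\Theta:\,\theta\le y\}}e^{-\tau\Delta_{n,h_*+v}}d\theta=\int_0^\infty\tau e^{-\tau s}\Psi(v,s,y,n)\,ds .$$

Together with Eqs. (10) and (11), this proves (i) at $h_0=h_*+v_0$.

For almost every $v_0$, the functions $c$ and $G$ are continuous at $(v_0,s,y)$ for almost every $(s,y)$. Let $(n,v,\tau)\to(\infty,v_0,1)$. By Eqs. (9) and (10) and dominated convergence, the distribution functions of the measures $\omega_n^{-1}e^{-\tau\Delta}d\theta$ converge for almost every $y$. These measures live on a compact set, and their masses are bounded above and below. They therefore converge weakly to a nonzero finite measure. Integrating $e^f$ gives the first limit in (ii).

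**Step 4: the maxima.** For a polynomial $f$ with rational coefficients, $(v,n)\mapsto\max_\Theta(f-\Delta_{n,h_*+v})$ is bounded and subanalytic. By (P1), it has a limit at $(v_0,\infty)$ for almost every $v_0$. These polynomials form a countable dense subset of $C(\Theta)$, and the maximum is $1$-Lipschitz in $f$. Outside one null set, the limit thus exists for all $f\in C(\Theta)$.

For $\tau\in[1/2,2]$, the maximum of $f-\tau\Delta$ is attained where $\Delta\le4\|f\|_\infty$. Replacing $\tau$ by $1$ changes it by at most $4|\tau-1|\,\|f\|_\infty$. This gives the second limit in (ii). $\square$

## S6 Proof of Lemma 5

We construct a finite list of pairs from the single slice $V$, and then show that it contains the pair of every good point.

**Step 1: the list.** Partition $\Theta$ into finitely many subanalytic analytic manifolds. For $w\in V$ and $n\ge1$, consider the critical values of the restrictions of $F_{n,w}$ to these manifolds. They form a subanalytic subset of $\mathbb R$ that is null by Sard's theorem, hence finite. By cell decomposition, they are among the values of finitely many subanalytic functions $\chi_i(w,n)$.

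Wherever $\chi_i(\cdot,n)$ is $C^2$ near $w$, define

$$\Xi_i(w,n,\theta)=|\chi_i-F_{n,w}(\theta)|+\max\big\{|\sqrt n\,g(\theta)-D_w\chi_i[g]|:\ g\in\ker D_w^2\chi_i,\ \|g\|\le1\big\}.$$

Set $\Xi_i=0$ elsewhere. These functions are subanalytic. Apply (P2), with the $\gamma$ of Section S5 and $x=(w,s)$, to the volumes $\mathrm{Vol}\{\theta\in\Theta:\Xi_i(w,n,\theta)\le s\}$. Let $\mathcal L$ be the finite set of pairs that appear.

**Step 2: moving a good point into $V$.** Fix a good point $h_0$, and use the notation of Section S4. For $t>0$, the map $\Gamma(t,v)|_V$ is the orthogonal projection with kernel $\ker A_V$. Hence $\Gamma_0=\Gamma(0,0)|_V$ is an orthogonal projection. Its range $V_0$ has a basis $g_1,\dots,g_d$ with $d\le m$. We work near $(0,0)$, where $\|\Gamma(t,v)|_V-\Gamma_0\|<1$. For $t>0$, the map $\Gamma_0$ is then injective on the range of $\Gamma(t,v)$, and

$$V=V_0+\ker A_V(t,v).\tag{12}$$

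For small $t,\eta>0$, apply Lemma 2 to $h_0$ at the points $\sigma(t,0),\sigma(t,\eta g_1),\dots,\sigma(t,\eta g_d)$. It gives $w\in V$ with $\|w\|\le C_0\|h_0\|$ and

$$\Gamma(t,0)(h_0-w)=\Gamma(t,\eta g_j)(h_0-w)=0\qquad(1\le j\le d).$$

Take convergent subsequences, first as $t\to0$ and then as $\eta\to0$. We obtain $w_0\in V$ such that the map $V_0\ni v\mapsto\Gamma(0,v)(h_0-w_0)$ and its derivative vanish at $0$.

Consider the equation

$$\Gamma_0\Gamma(t,v)(h_0+v-w)=0,\qquad v\in V_0 .$$

It holds at $(t,v,w)=(0,0,w_0)$. There its derivative in $v$ is the identity, and its derivative in $w$ is $-\Gamma_0$. It therefore has an analytic solution $\tilde v(t,w)$ near $(0,w_0)$, with $\tilde v(0,w_0)=0$, such that $D_w\tilde v$ maps onto $V_0$.

For $t>0$, put $h=h_0+\tilde v(t,w)$ and $\tilde\sigma(t,w)=\sigma(t,\tilde v(t,w))$. Injectivity of $\Gamma_0$ gives $\Gamma(t,\tilde v)(h-w)=0$. Thus $h$ and $w$ have the same gradient at $\tilde\sigma$.

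**Step 3: comparison.** Since $\tilde\sigma$ maximizes $F_{n,h}$, the number $\chi(w,n)=F_{n,w}(\tilde\sigma(t,w))$ is one of the critical values of Step 1. With $h$ held fixed, the function $w'\mapsto F_{n,h}(\tilde\sigma(t,w'))$ is maximal at $w$. Because the gradients agree, this gives $\nabla F_{n,w}(\tilde\sigma)\cdot D_w\tilde\sigma=0$. Consequently,

$$D_w\chi[g]=\sqrt n\,g(\tilde\sigma),\qquad D_w^2\chi[g,g']=\sqrt n\,S(t,\tilde v)\big[g,D_w\tilde v[g']\big].$$

Surjectivity of $D_w\tilde v$, Eq. (12), and $\ker A_V\subset\ker S$ imply $\ker D_w^2\chi=\ker S(t,\tilde v)$.

Put

$$b(\theta)=\sqrt n\max\{|g(\theta)-g(\tilde\sigma)|:\ g\in\ker S(t,\tilde v),\ \|g\|\le1\}.$$

Eq. (7) gives $b\le\varrho^{-1}\Delta_{n,h}$. Applying Lemma 2 to $h-w$ at $\tilde\sigma$ and $\theta$ gives

$$\big|\Delta_{n,h}(\theta)-\big(\chi-F_{n,w}(\theta)\big)\big|=\sqrt n\,\big|(h-w)(\theta)-(h-w)(\tilde\sigma)\big|\le Cb(\theta).$$

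Hence, for a constant $C_1$ independent of $n$ and $\theta$,

$$C_1^{-1}\Delta_{n,h}\le|\chi-F_{n,w}|+b\le C_1\Delta_{n,h}.\tag{13}$$

For each large integer $n$, the subanalytic sets $\{w:\chi(w,n)=\chi_i(w,n)\}$ cover a fixed small closed ball around $w_0$. Their boundaries are null. We can therefore fix $w$ that is interior to one of them for every such $n$, and some index $i$ serves infinitely many $n$. For these $n$, the middle expression in Eq. (13) is $\Xi_i(w,n,\cdot)$.

Eqs. (10) and (11) now give

$$\mathrm{Vol}\{\theta\in\Theta:\ \Xi_i(w,n,\theta)\le C_1s_1\}\asymp n^{-\lambda}(\ln n)^\kappa$$

along this subsequence, where $(\lambda,\kappa)$ is the pair of $h_0$. Since $\lambda\le\gamma$, this is the order of the leading nonzero term in the expansion (P2) of that volume. Hence $(\lambda,\kappa)\in\mathcal L$. $\square$
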